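# A short proof of polynomiality for a single loop method for quadratic minmax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipolla, Stein, and Zemkoho showed that an infeasible interior point method computes an $\varepsilon$-stationary point of a quadratic minmax problem with decoupled constraints in $O((n+m)^2|\log\varepsilon|)$ iterations. Their proof adapts the classical sequence of estimates for the iterates, the scaled Newton directions, and the step lengths. We give a short, self-contained proof that needs no norm estimate for iterates or directions and no uniform lower bound on the steps. It rests on one observation: a short step forces a decrease in a nonnegative linear function of the iterate. The argument also improves the bound to $O((n+m)|\log\varepsilon|)$ for the same algorithm. Local convergence for coupled constraints follows from the same step length lemma.

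**Key words.** minmax optimization; stationarity; infeasible interior point method; iteration complexity.

## 1. Introduction.

The subject of this note is the problem

$$
\min_{x\in X}\ \max_{y\in Y(x)}\ \tfrac12x^\top Q_{11}x+x^\top Q_{12}y-\tfrac12y^\top Q_{22}y+c_x^\top x+c_y^\top y, \tag{P}
$$

where $Q_{11}$ and $Q_{22}$ are symmetric positive semidefinite and

$$
X=\{x\in\mathbb R^n: A_Ox=b_O,\ x\ge0\},\qquad Y(x)=\{y\in\mathbb R^m: A_Ix+B_Iy=b_I,\ y\ge0\}.
$$

The constraints are *decoupled* if $A_I=0$. We put $N:=n+m$.

Cipolla, Stein, and Zemkoho [1] apply a long-step infeasible interior point method to the joint outer and inner KKT system of (P). Their main complexity result [1, Theorem 3.9] states that, for $A_I=0$, the method reaches accuracy $\varepsilon$ in $O(N^2|\log\varepsilon|)$ iterations. For $A_I\neq0$, they study convergence near a non-degenerate stationary point [1, Theorem 3.15].

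### 1.1. Related work.

The method goes back to Kojima, Megiddo, and Mizuno [3]. Bounds of order $N^2|\log\varepsilon|$ are due to Zhang [10] and Mizuno [4]. The simplest analysis known to us is in Wright's book [8, Chapter 6]. It was adapted to quadratic programs in [6] and to (P) in [1], and it has three stages:

1. bound $\|(z^k,s^k)\|_1$, weighted by the remaining infeasibility [8, Lemmas 6.3–6.4];
2. deduce a bound on the diagonally scaled Newton direction [8, Lemmas 6.5–6.6];
3. deduce that every step has length $\Omega(N^{-2})$ [8, Lemma 6.7].

Bounds of order $N|\log\varepsilon|$ are known for feasible starting points [5]. They are also known for other infeasible methods, which use corrector steps, narrow neighborhoods, or curved searches [4, 7, 9]. Those methods generate different iterates, and we are not aware of such a bound for the method studied here.

Several of our ingredients are classical. The monotonicity in Lemma 2.1 is [1, Lemma 3.8], and the expansion in Lemma 3.1 is standard. The estimate of positive second-order terms in Lemma 3.2 is as in [5]. The comparison point in Lemma 3.3 is that of [4] and [8, Lemma 6.3]. The function $\ell$ below appears, for instance, in the study of limit points by Güler and Ye [2]. All of these facts are proved here.

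### 1.2. Main contributions.

We replace the three stages above by a telescoping argument. Fix a solution $(z^*,\lambda^*,s^*)$ of the KKT system and consider the linear function

$$
\ell(z,\lambda,s):=(s^*)^\top z+(z^*)^\top s,
$$

which is nonnegative at every iterate. A step can be short only if the second-order term $\Delta z\circ\Delta s$ is large. By monotonicity, $\ell$ then decreases at a proportionally large rate along the Newton direction. In the product of step length and rate, the size of $\Delta z\circ\Delta s$ cancels, so it never has to be estimated.

This proves [1, Theorem 3.9] with $N$ in place of $N^2$ (Theorem 3.4). As a by-product, we obtain local convergence in the coupled case without the Implicit Function Theorem (Theorem 3.7). Some conditions are used in [1] without being stated in its theorems. We make them explicit, and Remarks 3.5 and 3.8 show that the statements fail without them.

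### 1.3. Organization of the paper.

Section 2 sets up the stationarity system. Section 3 recalls the algorithm and contains the convergence proofs, and Section 4 concludes.

## 2. Stationary points and monotonicity.

Let $z=(x,y)$, $b=(b_O,b_I)$, $\hat c=(c_x,-c_y)$, and

$$
\hat Q=\begin{bmatrix}Q_{11}&Q_{12}\\-Q_{12}^\top&Q_{22}\end{bmatrix},\qquad
A=\begin{bmatrix}A_O&0\\A_I&B_I\end{bmatrix},\qquad
\hat A=\begin{bmatrix}A_O&0\\A_I&-B_I\end{bmatrix}.
$$

We write $e$ for the vector of ones, $\circ$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. For $v=(z,\lambda,s)$, define the affine residual and the duality measure by

$$
r(v)=(r_c,r_b):=(\hat Qz+\hat c+\hat A^\top\lambda-s,\ Az-b),\qquad \mu(v):=z^\top s/N.
$$

The stationary points of (P), together with their multipliers, are the solutions of

$$
\hat F(v):=(r(v),\ z\circ s)=0,\qquad z,s\ge0. \tag{2.1}
$$

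Let $J$ denote the Jacobian of $\hat F$. A solution $v^*$ is *non-degenerate* if $J(v^*)$ is invertible. The existence of such a solution is the standing assumption in [1, Section 3]. It implies that $A$ has full row rank, since $[A\ \ 0\ \ 0]$ is a block row of $J$. In the decoupled case we need only this rank condition and the existence of some solution.

**Lemma 2.1.** *Let $A_I=0$.*

(a) *If $r(v)=r(\bar v)$, then $\bar s^\top z+\bar z^\top s\le z^\top s+\bar z^\top\bar s$.*

(b) *If $A$ has full row rank and $z,s>0$, then $J(v)$ is invertible.*

*Proof.* Suppose that $Au=0$ and $w=\hat Qu+\hat A^\top\xi$. Since $A_I=0$, the rows of $\hat A$ and $A$ agree up to sign, so $\hat Au=0$. Hence

$$
u^\top w=u^\top\hat Qu=u_x^\top Q_{11}u_x+u_y^\top Q_{22}u_y\ge0.
$$

Taking $(u,\xi,w)=v-\bar v$ gives (a). A vector $(u,\xi,w)\in\ker J(v)$ satisfies the same two equations and also $w_i=-s_iu_i/z_i$. Thus $u^\top w\ge0$ forces $u=w=0$. Then $\hat A^\top\xi=0$, so $\xi=0$. ∎

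## 3. An interior point method.

### 3.1. The algorithm and its step length.

Fix $\gamma\in(0,1)$, $\beta\ge1$, and $0<\sigma_{\min}<\sigma_{\max}<1$. Write $\mu_k:=\mu(v^k)$ and

$$
\mathcal N:=\Big\{v:\ z,s>0,\quad z\circ s\ge\gamma\mu(v)e,\quad \|r(v)\|\le\beta\,\frac{\mu(v)}{\mu_0}\,\|r(v^0)\|\Big\}.
$$

**Algorithm 3.1** (from [1]). Start at $v^0\in\mathcal N$. For $k=0,1,\dots$, with $v=v^k$:

1. Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve the Newton system
$$
r(v+\Delta v)=0,\qquad s\circ\Delta z+z\circ\Delta s=\sigma_k\mu_ke-z\circ s. \tag{3.1}
$$
2. Call $\alpha\in[0,1]$ *admissible* if $v+\alpha\Delta v\in\mathcal N$ and
$$
\mu(v+\alpha\Delta v)\le(1-(1-\sigma_{\max})\alpha)\mu_k. \tag{3.2}
$$
Take the largest admissible step $\alpha_k$ and set $v^{k+1}=v+\alpha_k\Delta v$.

The matrix of (3.1) is $J(v)$. If there is no largest admissible step, then the supremum of the admissible steps leads to a point with $\mu=0$. That point solves (2.1), and the algorithm stops there.

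We use the abbreviations

$$
d:=\Delta z\circ\Delta s,\qquad \theta_k:=\min\{\tfrac12(1-\gamma)\sigma_k,\ \sigma_{\max}-\sigma_k\},
$$

and omit the index $k$ within a single iteration. The first lemma holds for any $A_I$.

**Lemma 3.1.** *In every iteration, $\alpha_k(\mu_k+\|d\|_1)\ge\theta_k\mu_k$.*

*Proof.* We show that every $\alpha$ with $0\le\alpha\le\theta\mu/(\mu+\|d\|_1)$ is admissible. Note that $\alpha<1$. Put $t_i:=\sigma\mu+\alpha d_i$, and let $t$ be the mean of the $t_i$. By (3.1), the point $v(\alpha):=v+\alpha\Delta v$ satisfies

$$
z_i(\alpha)s_i(\alpha)=(1-\alpha)z_is_i+\alpha t_i,\qquad
\mu(v(\alpha))=(1-\alpha)\mu+\alpha t,\qquad
r(v(\alpha))=(1-\alpha)r(v).
$$

Since $\alpha|d_i|\le\theta\mu$, all $t_i$ and $t$ lie in $[(\sigma-\theta)\mu,(\sigma+\theta)\mu]$. The definition of $\theta$ gives $\sigma+\theta\le\sigma_{\max}$ and $\sigma-\theta\ge\gamma(\sigma+\theta)$. Therefore

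$$
t\le\sigma_{\max}\mu,\qquad t_i\ge\gamma t,\qquad t>0.
$$

These three inequalities yield, in turn, condition (3.2), the centrality condition in $\mathcal N$, and the residual condition in $\mathcal N$. The products $z_i(\alpha)s_i(\alpha)$ are positive on the whole interval, so $z(\alpha),s(\alpha)>0$ by continuity. ∎

### 3.2. Convergence analysis: the case $A_I=0$.

In this subsection, $A_I=0$, the matrix $A$ has full row rank, and $v^*$ solves (2.1). By Lemma 2.1(b), the algorithm is well defined. Recall that $\ell(v)=(s^*)^\top z+(z^*)^\top s$. We apply Lemma 2.1(a) twice, first at the full Newton point and then at the iterate.

**Lemma 3.2.** *In every iteration, $\ell(v+\Delta v)+\|d\|_1\le2N\mu/\gamma$.*

*Proof.* Both $v+\Delta v$ and $v^*$ have zero residual, and $(z^*)^\top s^*=0$. Lemma 2.1(a), which requires no sign conditions, and (3.1) give

$$
\ell(v+\Delta v)\le(z+\Delta z)^\top(s+\Delta s)=N\sigma\mu+\sum_id_i.
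$$

Moreover,

$$
4z_is_id_i\le(s_i\Delta z_i+z_i\Delta s_i)^2=(\sigma\mu-z_is_i)^2\le\mu^2+(z_is_i)^2.
$$

As $z_is_i\ge\gamma\mu$, it follows that $d_i+|d_i|=2\max\{d_i,0\}\le\frac12(\mu/\gamma+z_is_i)$. Summing over $i$ gives $\sum_id_i+\|d\|_1\le N\mu/\gamma$, and the claim follows. ∎

**Lemma 3.3.** *If $v^0=(\zeta e,0,\zeta e)$ with $\zeta>0$ and $\zeta\ge\|(z^*,s^*)\|_\infty$, then every iterate satisfies $\ell(v)\le(1+\beta)N\mu$.*

*Proof.* Each step multiplies the residual by $1-\alpha_k$. Hence $r(v)=\nu r(v^0)$ for some $\nu\in[0,1]$, where we take $\nu=0$ if $r(v^0)=0$. Since $v\in\mathcal N$ and $\mu_0=\zeta^2$, we have $\nu\zeta^2\le\beta\mu$.

The point $\bar v:=v^*+\nu(v^0-v^*)$ satisfies $r(\bar v)=r(v)$, $z^*\le\bar z\le\zeta e$, and $s^*\le\bar s\le\zeta e$. For each $i$, one of $z_i^*,s_i^*$ vanishes, so one of $\bar z_i,\bar s_i$ equals $\nu\zeta$. Thus $\bar z_i\bar s_i\le\nu\zeta^2\le\beta\mu$, and Lemma 2.1(a) yields

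$$
\ell(v)\le\bar s^\top z+\bar z^\top s\le z^\top s+\bar z^\top\bar s\le(1+\beta)N\mu.\qquad∎
$$

**Theorem 3.4.** *Let $v^0=(\zeta e,0,\zeta e)$ with $\zeta>0$ and $\zeta\ge\|(z^*,s^*)\|_\infty$. Put*

$$
\rho:=\frac{3}{\gamma(1-\sigma_{\max})},\qquad \omega:=\rho+1+\beta.
$$

*For every choice of the $\sigma_k$, the iterates of Algorithm 3.1 satisfy*

$$
\mu_k\le2\zeta^2\exp\Big(-\frac1{\omega N}\sum_{j<k}\theta_j\Big). \tag{3.3}
$$

*In particular, suppose that $\sigma_k\le\sigma_{\max}-\eta$ for all $k$ and a constant $\eta>0$, and let $\underline\theta:=\min\{\frac12(1-\gamma)\sigma_{\min},\eta\}$. Then $\mu_k\le\varepsilon$ for all*

$$
k\ge K:=\Big\lceil\frac{\omega N}{\underline\theta}\log\frac{2\zeta^2}{\varepsilon}\Big\rceil.
$$

*If $\zeta^2\le C/\varepsilon^\kappa$ for constants $C,\kappa>0$, then $K=O((n+m)|\log\varepsilon|)$ as $\varepsilon\downarrow0$.*

*Proof.* Let $\Phi_k:=\ell(v^k)+\rho N\mu_k$. Lemmas 3.1 and 3.2 give

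$$
\theta_k\mu_k\le\alpha_k(\mu_k+\|d\|_1)\le\frac{3N}{\gamma}\alpha_k\mu_k-\alpha_k\ell(v^k+\Delta v).
$$

By (3.2), the first term on the right is at most $\rho N(\mu_k-\mu_{k+1})$. Since $\ell$ is linear and $\ell(v^k)\ge0$,

$$
-\alpha_k\ell(v^k+\Delta v)=(1-\alpha_k)\ell(v^k)-\ell(v^{k+1})\le\ell(v^k)-\ell(v^{k+1}).
$$

Consequently,

$$
\Phi_{k+1}\le\Phi_k-\theta_k\mu_k. \tag{3.4}
$$

By Lemma 3.3, $\Phi_k\le\omega N\mu_k$, so $\Phi_{k+1}\le\big(1-\theta_k/(\omega N)\big)\Phi_k$. Now (3.3) follows from $\rho N\mu_k\le\Phi_k$ and $\Phi_0\le(1+\rho)N\zeta^2\le2\rho N\zeta^2$. The remaining claims follow from $\theta_j\ge\underline\theta$. ∎

Since $v^k\in\mathcal N$, the residual for $k\ge K$ is at most $\beta\varepsilon\|r(v^0)\|/\mu_0$. The hypothesis $\|(z^*,s^*)\|\le\zeta$ of [1] implies ours.

**Remark 3.5.** The analysis in [8], on which [1] relies, assumes $\sigma_{\min}>0$ and a gap between $\sigma_k$ and the constant in (3.2). In our notation, it takes $\sigma_k\le0.5$ and $\sigma_{\max}=0.99$. The statement in [1] formally allows $\sigma_k=\sigma_{\max}$, but the method can then stall.

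To see this, take $n=m=2$, $\hat Q=I$, $\hat c=-e$, $A_O=B_I=[1\ \ {-1}]$, $A_I=0$, and $b=0$. The solution $v^*=(e,0,0)$ is non-degenerate. At $v^0=(\zeta e,0,\zeta e)$, system (3.1) gives $\Delta z-\Delta s=e$ and $\Delta z+\Delta s=-(1-\sigma)\zeta e$. Hence $4d_i=(1-\sigma)^2\zeta^2-1$, which is positive for large $\zeta$. For $\sigma=\sigma_{\max}$, condition (3.2) reads $\alpha^2\sum_id_i\le0$, so only $\alpha=0$ is admissible.

**Remark 3.6.** The problem data enter the proof only through Lemma 2.1. The same bound therefore holds for this method on solvable linear programs and convex quadratic programs with constraint matrices of full row rank, and on solvable monotone linear complementarity problems. Also, (3.4) does not use the special starting point. Thus $\sum_k\theta_k\mu_k\le\Phi_0$ for every $v^0\in\mathcal N$.

### 3.3. Convergence analysis: the case $A_I\neq0$.

This subsection is not needed for Theorem 3.4. As in [1], fix $\bar\gamma>1$ and $\gamma_p,\gamma_d>0$, and replace $\mathcal N$ in the algorithm by

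$$
\mathcal N':=\{v:\ z,s>0,\quad \gamma\mu(v)e\le z\circ s\le\bar\gamma\mu(v)e,\quad z^\top s\ge\gamma_p\|r_b\|,\quad z^\top s\ge\gamma_d\|r_c\|\}.
$$

Lemma 3.1 remains valid with $\theta_k':=\min\{\theta_k,\ \sigma_k(\bar\gamma-1)/(\bar\gamma+1)\}$ in place of $\theta_k$. Indeed, this choice gives $\sigma+\theta'\le\bar\gamma(\sigma-\theta')$ and hence $t_i\le\bar\gamma t$. The two residual conditions follow from $t>0$ as before.

Let $v^*$ be a non-degenerate solution of (2.1), and put $h:=J(v^*)^{-1}(0,0,e)$. Choose $\delta,L,M>0$ with $LM\delta\le\frac12$ such that $J$ is $L$-Lipschitz and $\|J^{-1}\|\le M$ on the open ball $\mathbb B:=B(v^*,\delta)$. The radius $\delta^*$ of [1] is one such $\delta$.

**Theorem 3.7.** *Let $v^0\in\mathbb B\cap\mathcal N'$ and $\sigma_k\le\sigma_{\max}-\eta$ with $\eta>0$. Suppose that*

$$
\sigma_k\mu_k\|h\|\le\delta/2\quad\text{for all }k, \tag{3.5}
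$$

*which holds whenever $\sigma_{\max}\mu_0\|h\|\le\delta/2$. Then the iterates stay in $\mathbb B\cap\mathcal N'$, the sequence $\mu_k$ converges Q-linearly to zero, and $\|v^k-v^*\|=O(\mu_k)$.*

*Proof.* Let $v=v^k\in\mathbb B\cap\mathcal N'$. From (3.1) and $\hat F(v^*)=0$,

$$
v+\Delta v-v^*=J(v)^{-1}\big[\hat F(v^*)-\hat F(v)-J(v)(v^*-v)\big]+\sigma\mu\,J(v)^{-1}J(v^*)h.
$$

The bracket has norm at most $\frac L2\|v-v^*\|^2$, and $\|J(v)^{-1}J(v^*)\|\le1+LM\delta\le\frac32$. Therefore

$$
\|v+\Delta v-v^*\|\le\tfrac14\|v-v^*\|+\tfrac32\sigma\mu\|h\|<\delta, \tag{3.6}
$$

and $v^{k+1}\in\mathbb B$ by convexity.

The definition of $\mathcal N'$ bounds the right-hand side of the Newton system, giving $\|\Delta v\|\le C_1\mu$ with $C_1:=MN(2+1/\gamma_p+1/\gamma_d)$. Hence $\|d\|_1\le C_1^2\mu_0\mu$. Lemma 3.1 yields $\alpha_k\ge\theta'_k/(1+C_1^2\mu_0)$, which is bounded away from zero. By (3.2), $\mu_k\to0$ Q-linearly. Finally, (3.6) gives $\frac34\|v-v^*\|\le\|\Delta v\|+\frac32\mu\|h\|=O(\mu)$. ∎

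**Remark 3.8.** The invariance of $\mathbb B$ is obtained as in [1, Lemmas 3.11–3.12], but without reference to the central path. Those lemmas require $\sigma_k\mu_k<\mu^*$ for a threshold $\mu^*\le\delta^*/(2C)$, where $C$ is a Lipschitz constant of the central path. The path has derivative $h$ at $\mu=0$, so $C\ge\|h\|$, and this requirement implies (3.5). It is missing from the statement of [1, Theorem 3.15], but some such condition is needed.

For example, take $n=m=2$, $\hat Q=0$, $\hat c=(0,0.01,0,1)$, $A_O=A_I=B_I=[1\ \ 0]$, and $b=(1,2)$. The points with zero residual are parametrized by $w=z\circ s$ through

$$
z=(1,100w_2,1,w_4),\qquad \lambda=(w_1+w_3,-w_3),\qquad s=(w_1,0.01,w_3,1),
$$

and $w=0$ gives a non-degenerate solution $v^*$. At these points $d=0$, so the full step is taken and leads to $w=\sigma\mu e$. Let $\gamma=0.1$, $\bar\gamma=2$, $\sigma_0=0.5$, and $w^0=\mu_0(1.3,0.1,1.3,1.3)$. Then $\|v^0-v^*\|<11\mu_0$, whereas $\|v^1-v^*\|\ge50\mu_0$. For any radius $\delta$, the choice $\mu_0=\delta/20$ thus gives $v^0\in\mathbb B\cap\mathcal N'$ and $v^1\notin\mathbb B$.

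## 4. Conclusions.

For decoupled constraints, polynomiality of the single loop method follows from one expansion of the complementarity products, two uses of monotonicity, and the recursion (3.4). Measuring progress by $\ell+\rho N\mu$ rather than by $\mu$ alone removes the need to rule out short steps. This shortens the proof and lowers the iteration bound from $O((n+m)^2|\log\varepsilon|)$ to $O((n+m)|\log\varepsilon|)$, the order of the classical bound for the feasible long-step method.
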